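# Joint feature screening and oracle recovery for the ultra-high-dimensional Aalen model by a triangular pseudo-score

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study joint feature screening in Aalen's additive hazards model, with no smoothness assumption on the time-varying effects and no model for censoring. Suppose that $q$ of $p\ge n$ bounded, time-fixed features are important, that hazards are bounded, and that censoring is conditionally independent. Suppose also that the Gram matrix of the last risk set has sparse eigenvalues bounded from below and that $q\log p\log^4n\le n$. We give a polynomial-time thresholding algorithm that selects exactly the important features, with probability tending to one, when each cumulative effect reaches a constant multiple of $\{(\log p+\log^4n)/n\}^{1/2}$ at some time. Refitting then gives the oracle Aalen estimator. The threshold does not depend on $q$, and its order is optimal when $\log p\ge\log^4n$. The algorithm uses a nonsymmetric estimating function that is monotone because risk sets are nested. Under corresponding conditions on weighted Gram matrices, the result extends to delayed entry, recurrent events, and covariates with step or smooth paths.

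**Keywords** Aalen model · Joint feature screening · Iterative thresholding · Monotone estimating function · Oracle property · Sure screening property

## 1 Introduction

Survival studies now record far more features than subjects, and the first task of an analysis is to discard most of them. A screening rule has the sure screening property if it retains every important feature with probability tending to one (Fan and Lv 2008). Marginal rules for censored data, such as those of Zhao and Li (2012) and Gorst-Rasmussen and Scheike (2013), can miss a feature whose effect is masked by correlated features. Joint rules avoid this by fitting all features together under a sparsity restriction (Xu and Chen 2014; Yang et al. 2016).

Chen et al. (2019) developed joint screening for the additive hazards model with constant coefficients, starting from the pseudo-score of Lin and Ying (1994). Let $\log p=O(n^m)$, let there be $O(n^{\tau_2})$ important features, and let their coefficients be at least of order $n^{-\tau_1}$. They proved sure screening for an exhaustive search when $2\tau_1+3\tau_2+2m<1$, and for finitely many hard-thresholding steps from the LASSO when $2\tau_1+2\tau_2+2m<1$. They left open the convergence rate and the error of such an iteration.

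Effects on survival often fade, appear late or change sign, and an effect that changes sign can cancel in the pseudo-score. In this paper, we therefore consider the model of Aalen (1980),

$$\lambda(t\mid \boldsymbol Z)=\beta_0(t)+\sum_{j=1}^pZ_j(t)\beta_j(t),\qquad 0<t\le1, \tag{1}$$

in which the $\beta_j$ are unknown integrable functions. When $p$ is small, Aalen's estimator recovers the cumulative effects $B_j(t)=\int_0^t\beta_j(u)\,du$ at the root-$n$ rate, without smoothing and without modeling the censoring. We ask whether a feasible algorithm can keep these properties when $p\gg n$.

The closest results assume constant or smooth effects. For constant effects, Gaïffas and Guilloux (2012) proved oracle inequalities for the LASSO. Lin and Lv (2013) proved the existence of a penalized solution that selects the true model, under $q^2\log p=o(n)$ and a condition of irrepresentable type, where $q$ is the size of that model. Varying coefficients in hazard models have been treated by basis expansion or kernel smoothing (Honda and Yabe 2017; Yang et al. 2019; Ng and Wong 2025). Outside survival analysis, Kim and Shin (2022) estimated integrated regression coefficients by debiasing. They assume diffusion coefficients and a sparse inverse covariance, and their coordinatewise error bound is at least of order $q^2(\log p)^{3/2}n^{-1/2}$.

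The difficulty in (1) is that each event time supplies a single observation. The values $\beta_j(t)$ cannot be estimated, and noise becomes small only after summation over time. However, the Gram matrix changes whenever a subject leaves the risk set, so summed residuals no longer have the form of a sparse least squares problem. We resolve this by weighting the residuals with a *triangular* matrix. The resulting estimating function is in general not a gradient, but every departure from the risk set contributes to it with the right sign.

For bounded time-fixed covariates, bounded hazards and a lower sparse eigenvalue bound, this gives exact selection in polynomial time whenever

$$2\tau_1+m<1\qquad\text{and}\qquad \tau_2+m<1 .$$

Here $n^{-\tau_1}$ is the order of the smallest $\sup_t|B_j(t)|$ among the important features. Neither inequality can be relaxed beyond its boundary. We also obtain a geometric convergence rate and an error bound for our iteration. With two-sided sparse eigenvalue bounds of somewhat higher order, $O(\log^5n)$ iterations suffice.

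Several ingredients are borrowed. Positivity of a triangular operator under truncation is the passivity principle of control theory (Zames and Falb 1968), and a related monotonicity underlies temporal-difference learning (Tsitsiklis and Van Roy 1997). Estimation by monotone operators is developed by Juditsky and Nemirovski (2019). Our dyadic norm comes from the Rademacher–Menshov argument. The thresholding rule is a variant of firm shrinkage (Gao and Bruce 1997; Zhang 2010), run with decreasing thresholds as in Xiao and Zhang (2013) and Wang et al. (2014). The new element is the estimating function, which makes these tools work for risk sets and unrestricted time-varying effects.

Section 2 presents the method and the theorems. Section 3 applies them to three observation schemes, and Sect. 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Triangular pseudo-score

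Let $N_1,\dots,N_n$ be counting processes on $(0,1]$, no two of which jump together, with intensities $Y_i(t)\boldsymbol Z_i(t)^T\boldsymbol\beta(t)$. The at-risk indicators $Y_i$ and the covariates $\boldsymbol Z_i=(1,Z_{i1},\dots,Z_{ip})^T$ are predictable. Right-censored data from (1) have this form when survival and censoring times are conditionally independent given the covariates. Subjects need not be independent. Let $M_0$ consist of $0$ and all $j$ with $B_j\not\equiv0$, and put $q=|M_0|$.

Divide $(0,1]$ into $G$ equal *windows* $I_g=((g-1)/G,g/G]$. For time-fixed covariates one may take $G=1$. For a function $F$ with $F(0)=0$, define

$$|F|_G^2=G\sum_{g=1}^G\sup_{t\in I_g}\big|F(t)-F((g-1)/G)\big|^2 .$$

The signal of feature $j$ is $w_j=|B_j|_G$. It is always at least $\sup_t|B_j(t)|$, with equality when $G=1$. It equals $|\beta_j|$ when the effect is constant.

Choose predictable weights $0\le W_i(t)\le Y_i(t)$, the default being $W_i=Y_i$, and put

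$$\boldsymbol V(t)=\frac1n\sum_{i=1}^nW_i(t)\boldsymbol Z_i(t)\boldsymbol Z_i(t)^T .$$

Let $t_1<\dots<t_D$ be the event times, and let $i_k$ be the subject with an event at $t_k$. We identify $f\in\mathbb R^D$ with the step function that starts at zero and jumps by $f_k$ at $t_k$. A candidate for $(B_0,\dots,B_p)$ is then an array $\Theta$ with rows $\theta_0,\dots,\theta_p\in\mathbb R^D$. Its residuals $R_j(\Theta)\in\mathbb R^D$ have entries

$$R_{jk}(\Theta)=\frac1nW_{i_k}(t_k)Z_{i_kj}(t_k)-\sum_{l=0}^pV_{jl}(t_k)\theta_{lk}.$$

The *oracle estimator* $\tilde\Theta$ is the weighted Aalen estimator on $M_0$. Thus $\tilde\theta_j=0$ for $j\notin M_0$, and $R_j(\tilde\Theta)=0$ for $j\in M_0$.

Let $L=\lceil3\log_2n\rceil$. For $0\le\ell\le L$, let $\mathcal P_\ell$ be the partition of $(0,1]$ into $G2^\ell$ equal left-open intervals, called the cells of level $\ell$. Write $F(I)$ for the increment of $F$ over $I$, and define

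$$Q_\ell(F)=\sum_{I\in\mathcal P_\ell}F(I)^2,\qquad \|F\|^2=G\sum_{\ell=0}^La_\ell Q_\ell(F),\qquad a_\ell=\min\{(\ell+1)^2,L+1\}.$$

With probability $1-O(1/n)$, no cell of level $L$ contains two events (Lemma 4). In that case $\|f\|^2=f^T\boldsymbol Hf$ on $\mathbb R^D$, where $\boldsymbol H$ is the positive definite matrix with entries

$$H_{kk'}=G\sum_{\ell=0}^La_\ell\, I(t_k\text{ and }t_{k'}\text{ lie in the same cell of level }\ell).$$

Write $\langle f,h\rangle=f^T\boldsymbol Hh$. For arrays, put $\langle\Gamma,\Delta\rangle=\sum_j\langle\Gamma_j,\Delta_j\rangle$, $\|\Delta\|^2=\langle\Delta,\Delta\rangle$ and $\|\Delta\|_1=\sum_j\|\Delta_j\|$.

Let $\boldsymbol K$ be the lower triangular matrix with $\boldsymbol K+\boldsymbol K^T=2\boldsymbol H$. The *triangular pseudo-score* $U(\Theta)$ is the array with rows

$$U_j(\Theta)=\boldsymbol H^{-1}\boldsymbol K^TR_j(\Theta),\qquad j=0,\dots,p. \tag{2}$$

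To see the reason for this choice, let $\chi_k$ keep the coordinates up to $k$ in the window of $t_k$ and set the others to zero. This is the effect of censoring a subject just after $t_k$. Since $\boldsymbol K$ is lower triangular and block diagonal over windows, $\chi_k\boldsymbol K=\chi_k\boldsymbol K\chi_k$. Hence

$$(\boldsymbol Kf)^T\chi_kf=\|\chi_kf\|^2\ge0\qquad\text{for all }f\text{ and }k. \tag{3}$$

Conversely, nonnegativity in (3) forces $\boldsymbol K$ to be triangular within each window. A symmetric weighting with this property would therefore be diagonal there, and would not sum over time.

We use Assumption 1 together with either Assumption 2 or Assumption 3. Matrices are compared in the positive semidefinite order. The constants $\bar\lambda\ge1$ and $0<\rho\le1$ are fixed, and $C,C_0,n_0$ depend only on them.

**Assumption 1** (i) $|Z_{ij}(t)|\le1$, and all intensities are at most $\bar\lambda$; (ii) $p\ge n$ and $qG\log p\log^4n\le n$.

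**Assumption 2** $\boldsymbol V(t)$ is nonincreasing on each window. For all $t$, its principal submatrices of order at most $s=\lceil2200q/\rho\rceil$ have eigenvalues at least $\rho$.

**Assumption 3** Every principal submatrix of $\boldsymbol V(t)$ of order at most $s=\lceil C_0q\log^8n\rceil$ is nonincreasing on each window and has eigenvalues in $[\rho,1/\rho]$ for all $t$.

Assumptions 2 and 3 concern the observed sample. Monotonicity is automatic for time-fixed covariates under right censoring. Assumption 2 is then a sparse eigenvalue condition like Assumption 5 of Chen et al. (2019), imposed on the last risk set rather than on a time average. It requires no upper eigenvalue bound, no irrepresentable condition and no invertibility of the full covariance matrix.

### 2.2 Implementation

Put

$$\varepsilon_n=\Big(\frac{\log p+G\log^4n}{n}\Big)^{1/2},\qquad \vartheta_*=C_1\varepsilon_n,$$

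where $C_1$ is a tuning constant. Given a number $\bar\rho\ge1$, specified in the theorems, set

$$\Lambda=6(L+1)^2\bar\rho,\qquad \gamma=\frac{\rho}{2\Lambda^2},\qquad \kappa=\frac{\gamma\rho}{16},\qquad r_0=\Big\lceil\frac{4\log n}{\kappa}\Big\rceil,$$

and let $\vartheta_r=\max\{\vartheta_*,\,n(1-\kappa/2)^r\}$. The algorithm is as follows.

*Step 1* If two events share a cell of level $L$, stop. Otherwise set $\Theta^{(0)}=0$.

*Step 2* Given $\Theta^{(r)}$, compute $x_j=\theta_j^{(r)}+\gamma U_j(\Theta^{(r)})$ for all $j$.

*Step 3* Put $\theta_j^{(r+1)}=x_j$ if $j=0$ or $\|x_j\|>\vartheta_r$. Otherwise put $\theta_j^{(r+1)}=(1-\kappa\vartheta_r/\|x_j\|)_+\,x_j$.

*Step 4* After $2r_0$ rounds of Steps 2 and 3, report $\hat B_j=\theta_j^{(2r_0)}$ and $\hat M=\{0\}\cup\{j:\|\hat B_j\|>\vartheta_*\}$.

The algorithm does not use $q$. When $D=O(n)$, each round takes $O(n^2p)$ arithmetic operations. Call $j\in M_0\setminus\{0\}$ *weak* if $w_j<5\vartheta_*$, and let $q_w$ be the number of weak features.

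**Theorem 1** *Suppose that Assumption 1 holds, that $n\ge n_0$, and that $C_1$ is at least a constant depending only on $\rho$ and $\bar\lambda$. Take $\bar\rho=p+1$. There is an event of probability at least $1-C/n$ on which the algorithm takes $O(n^2p^3\log^5n)$ operations and on which Assumption 2 implies the following.*

*(i) $|\hat M\,\triangle\,M_0|\le2q_w$. In particular, $\hat M=M_0$ if no feature is weak.*

*(ii) Whatever the signals are, $\sum_{j=0}^p|\hat B_j-B_j|_G^2\le8C_1^2\,q\,\varepsilon_n^2$.*

*(iii) For every $r\ge r_0$, including iterations continued beyond Step 4,*

$$\|\Theta^{(r)}-\tilde\Theta\|^2\le\vartheta_*^2\big\{q(1-3\kappa)^{r-r_0}+2q_w/3\big\}.$$

Thus, if no feature is weak, the iterates converge geometrically to the oracle estimator. Moreover, the ordinary Aalen estimator refitted on $\hat M$ is identical to the one fitted on $M_0$. When Assumption 2 holds with probability tending to one, the classical limit theory and confidence bands for fixed $q$ (Andersen et al. 1993, Sect. VII.4) therefore carry over under their usual conditions.

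The step size in Theorem 1 is very small because no upper eigenvalue bound is assumed. With such a bound, the cost is linear in $p$.

**Theorem 2** *Theorem 1 remains true with $\bar\rho=1/\rho$ and with Assumption 3 in place of Assumption 2. The algorithm then takes $O(\log^5n)$ rounds and $O(n^2p\log^5n)$ operations.*

The last theorem is a list version of Fano's inequality. It shows that the signal condition cannot be improved in order when $G\log^4n\le\log p$.

**Theorem 3** *Let the subjects be independent and uncensored before time $1$, with time-fixed covariates that are independent uniform signs. Let $\phi$ be constant on each window, with $|\phi|\le1/2$. Write $\mathrm{pr}_j$ for the law with hazard $1+\phi(t)Z_j$, under which feature $j$ has signal $w=(\int_0^1\phi^2)^{1/2}$. Every rule $\hat M$ that retains at most $k<p$ features satisfies*

$$\min_{1\le j\le p}\mathrm{pr}_j(j\in\hat M)\le\frac{nw^2+\log2}{\log(p/k)} .$$

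Hence no rule that retains at most $p^{1/2}$ features has the sure screening property when $w^2\le\log p/(4n)$. This holds even for one important feature whose effect has a known shape. An effect of height $h$ confined to one window has signal $h/\sqrt G$, so Theorem 1 also finds such transient effects at the optimal order.

The sparsity condition is nearly necessary as well. Assumptions 1(i) and 2 give $\rho\sum_j\beta_j(t)^2\le\boldsymbol\beta(t)^T\boldsymbol V(t)\boldsymbol\beta(t)\le\bar\lambda^2$, and therefore $\sum_jw_j^2\le\bar\lambda^2/\rho$. All signals can reach the order $(\log p/n)^{1/2}$ only if $q\log p=O(n)$.

## 3 Observation schemes

**Example 1** (Right censoring) Let the covariates be fixed in time, and take $W_i=Y_i$. Then $\boldsymbol V(t)$ is nonincreasing, whatever the censoring mechanism, and Assumption 2 concerns only $\boldsymbol V(1)$.

We use the following consequence of the theorem of Rudelson and Zhou (2013) on bounded designs. Consider $n$ independent, identically distributed vectors with coordinates bounded by one. Suppose that the principal submatrices of order at most $s$ of their second-moment matrix have eigenvalues at least $2\rho$. If $s\log p\log^3n=o(n)$, then those of the sample second-moment matrix have eigenvalues at least $\rho$ with probability tending to one. Applying this to $Y_i(1)\boldsymbol Z_i$ and using Theorem 1 with $G=1$ gives the result announced in Sect. 1.

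**Corollary 1** *Consider independent, identically distributed right-censored observations from (1), with time-fixed covariates and conditionally independent censoring. Suppose that Assumption 1 holds with $G=1$, and that the principal submatrices of $E\{Y(1)\boldsymbol Z\boldsymbol Z^T\}$ of order at most $\lceil2200q/\rho\rceil$ have eigenvalues at least $2\rho$. If*

$$\min_{j\in M_0\setminus\{0\}}\ \sup_{0\le t\le1}|B_j(t)|\ge5C_1\Big(\frac{\log p+\log^4n}{n}\Big)^{1/2},$$

*then the algorithm of Theorem 1 satisfies $\mathrm{pr}(\hat M=M_0)\to1$.*

**Example 2** (Delayed entry, recurrent events and updated covariates) Let $Y_i$ and $\boldsymbol Z_i$ be left-continuous step processes, whose jumps may depend on the observed past. Put $W_i(t)=1$ if subject $i$ has been at risk, with unchanged covariates, since the start of the current window. Put $W_i(t)=0$ otherwise. These weights are predictable, and $\boldsymbol V(t)$ is nonincreasing on each window.

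Assumption 2 holds if, in each window, the subjects who stay at risk and unchanged throughout have a Gram matrix, normalized by $n$, that satisfies the sparse eigenvalue bound. As long as Assumption 1 holds, up to $\log p/\log^4n$ windows can be used without changing the order of the threshold. The final refit may use all the data.

**Example 3** (Smooth covariate paths) Let the data be right-censored, and let the covariate paths be absolutely continuous with derivatives $\dot{\boldsymbol Z}_i$. Suppose that, for a known constant $\nu$, almost all $t$ and all $s$-sparse $\boldsymbol u$,

$$\sum_iY_i(t)\{\boldsymbol u^T\dot{\boldsymbol Z}_i(t)\}^2\le\nu^2\sum_iY_i(t)\{\boldsymbol u^T\boldsymbol Z_i(t)\}^2 .$$

By the Cauchy–Schwarz inequality, the sum on the right grows at relative rate at most $2\nu$ between exits, and it cannot increase at an exit. The weights $W_i(t)=e^{-2\nu t}Y_i(t)$ therefore give the monotonicity in Assumption 3. Theorem 2 applies under the eigenvalue bounds in that assumption.

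## 4 Discussion

Under the stated conditions, and when $\log p\ge\log^4n$, screening with unrestricted time-varying effects requires the same order of signal as screening for a single constant effect. The structural reason is that risk sets are nested, and (3) turns this into a property of an estimating function.

Several limits should be noted. When $\log p\ll\log^4n$, the upper and lower bounds differ by a power of $\log n$. If weak features are present, as many as $q_w$ features that are not weak may also be missed. Covariate paths as rough as diffusions are not covered. The tuning uses $\rho$ and $\bar\lambda$, our constants are conservative, and we report no numerical study. Finally, Theorems 1 and 2 give a convergence rate and an error bound of the kind that Chen et al. (2019) asked for, in a larger model, but for a different iteration from theirs.

## Appendix: Proofs of the theorems

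Let $\lambda_i(t)$ denote the intensity of $N_i$, and put $d\mathcal M_i=dN_i-\lambda_i\,dt$. We use Bernstein's inequality for martingales in the following form (van de Geer 1995, Lemma 2.1). Suppose that a martingale starts at zero, has jumps bounded by $c$, and has predictable variation at most $\sigma^2$. Then its supremum exceeds $\sigma\sqrt{2y}+2cy$ with probability at most $e^{-y}$.

The first lemma bounds a sum of squared increments. What matters is that the deviation parameter $y$ is divided by the number of cells in the variance term.

**Lemma 1** *Let $\xi(t)=\sum_i\int_0^th_i\,d\mathcal M_i$, where the $h_i$ are predictable, $|h_i|\le b$ and $\sum_ih_i^2\lambda_i\le v$. Partition $(0,1]$ into $d$ equal cells. For $y\ge1$, with probability at least $1-e^{-y}$,*

$$\sum_I\xi(I)^2\le1200\,(v+vy/d+b^2y^2).$$

*Proof* Put $S=\sqrt v+\sqrt{vy/d}+by$ and $u=20S$. Let $z(t)$ be the increment of $\xi$ from the left end of the current cell to $t$. Let $\omega(t)$ decrease linearly from $2$ to $1$ across each cell. Define

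$$\Phi(t)=\sum_{I\text{ before the current cell}}\xi(I)^2+\omega(t)z(t)^2+d\int_0^tz(t')^2\,dt' .$$

Passing from one cell to the next does not change $\Phi$, and $\Phi(1)\ge\sum_I\xi(I)^2$. Within a cell $\omega'=-d$, which cancels the derivative of the last term. Therefore

$$\Phi(t)=\int_0^t\omega\sum_ih_i^2\lambda_i\,dt'+\sum_i\int_0^t\omega\,(2z_-+h_i)h_i\,d\mathcal M_i, \tag{4}$$

where $z_-$ is the increment over the part of the current cell strictly before the time of integration. The first term is at most $2v$.

Stop when $\Phi$ first exceeds $u^2$. Up to that time, $|z_-|\le u$ and $\int z^2\le u^2/d$. Since $b\le u$, the stopped martingale in (4) has jumps at most $6ub$. Its predictable variation is at most

$$4v\int(8z^2+2b^2)\le32vu^2/d+8vb^2 .$$

By Bernstein's inequality, with probability at least $1-e^{-y}$ the stopped process satisfies

$$\Phi\le2v+4b\sqrt{vy}+8u\sqrt{vy/d}+12uby\le2S^2+12uS<u^2$$

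at all times. On this event the stopping never occurs, so $\Phi(1)\le u^2=400S^2$. The claim follows. □

In Lemmas 2 and 3, no cell of level $L$ contains two events. Define

$$\|F\|_+^2=G\sum_{\ell=0}^L(\ell+1)^2a_\ell Q_\ell(F),$$

so that $\|F\|\le\|F\|_+\le(L+1)\|F\|$.

**Lemma 2** *For $f,h\in\mathbb R^D$ and every $k$,*

$$|f|_G\le\sqrt3\,\|f\|,\qquad\|\chi_kf\|\le2(L+1)\|f\|,\qquad|(\boldsymbol Kf)^Th|\le3\|f\|\,\|h\|_+ .$$

*Proof* Let $E$ be an initial segment of a cell contained in $I_g$, and suppose that $E$ is a union of cells of level $L$. Then $E$ is a disjoint union of cells of distinct levels. Since $\sum_\ell1/a_\ell\le\pi^2/6+1<3$, every function $F$ satisfies

$$F(E)^2\le3\sum_{\ell=0}^La_\ell\sum_{I\in\mathcal P_\ell,\,I\subset I_g}F(I)^2. \tag{5}$$

A cell of level $L$ contains at most one jump of $f$. Hence every increment of $f$ from the start of a window has the form $f(E)$, and the first inequality follows by summing (5) over windows.

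At each level, $(\chi_kf)(I)$ equals $0$ or $f(I)$ for all cells but at most one. For the exceptional cell, (5) bounds its square by $3\|f\|^2/G$. Since $\sum_\ell a_\ell\le(L+1)^2$, we get $\|\chi_kf\|^2\le\{1+3(L+1)^2\}\|f\|^2$. This gives the second inequality.

Two events in the same window are first separated at a unique level $\ell\ge1$. The earlier lies in the left half $I$ of a cell of level $\ell-1$, and the later in its right half $I^+$. Thus

$$(\boldsymbol Kf)^Th=G\Big(\sum_{\ell=0}^La_\ell\Big)\sum_{I\in\mathcal P_L}f(I)h(I)+2G\sum_{\ell=1}^L\Big(\sum_{\ell'<\ell}a_{\ell'}\Big)\sum_{\text{left halves }I\in\mathcal P_\ell}f(I)h(I^+).$$

As $a_\ell$ is nondecreasing, the absolute value is at most $3G\sum_\ell(\ell+1)a_\ell\{Q_\ell(f)Q_\ell(h)\}^{1/2}$. The Cauchy–Schwarz inequality gives the third inequality. □

The map $U$ is affine. Write $U(\Theta+\Delta)=U(\Theta)-\mathcal A\Delta$, and say that an array is supported on $J$ if its other rows vanish.

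**Lemma 3** *Suppose that $\boldsymbol V_{JJ}(t)$ is nonincreasing on each window and has eigenvalues at most $\bar\rho$. For $\Gamma,\Delta$ supported on $J$,*

$$|\langle\Gamma,\mathcal A\Delta\rangle|\le\Lambda\|\Gamma\|\|\Delta\|,\qquad\langle\Delta,\mathcal A\Delta\rangle\ge0 .$$

*If also $\boldsymbol V_{JJ}(t)\succeq\rho\boldsymbol I$ for all $t$, then $\langle\Delta,\mathcal A\Delta\rangle\ge\rho\|\Delta\|^2$. Under Assumptions 1(i) and 2, every array $\Delta$ satisfies*

$$\langle\Delta,\mathcal A\Delta\rangle\ge\rho\|\Delta\|^2-\frac{\|\Delta\|_1^2}{s-1}. \tag{6}$$

*Proof* Let $\boldsymbol C_k=\boldsymbol V_{JJ}(t_k)-\boldsymbol V_{JJ}(t_{k+1})$ if $t_{k+1}$ lies in the window of $t_k$. For the last event of a window, let $\boldsymbol C_k=\boldsymbol V_{JJ}(t_k)$. These matrices are positive semidefinite, so we can write $\boldsymbol C_k=\sum_a\boldsymbol c_{ka}\boldsymbol c_{ka}^T$. Put $\boldsymbol c^T\Delta=\sum_{j\in J}c_j\Delta_j\in\mathbb R^D$.

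The matrix $\boldsymbol V_{JJ}(t_{k'})$ is the sum of the $\boldsymbol C_k$ over $k\ge k'$ in the same window. By (2),

$$\langle\Gamma,\mathcal A\Delta\rangle=\sum_{k,a}\{\boldsymbol K(\boldsymbol c_{ka}^T\Gamma)\}^T\chi_k(\boldsymbol c_{ka}^T\Delta). \tag{7}$$

Let $\Delta^g$ be the part of $\Delta$ with jumps in $I_g$. These parts are orthogonal for different $g$. If $t_k\in I_g$, Lemma 2 bounds the corresponding term of (7) in absolute value by

$$6(L+1)^2\,\|\boldsymbol c_{ka}^T\Gamma^g\|\,\|\boldsymbol c_{ka}^T\Delta^g\|.$$

The $\boldsymbol C_k$ in a window sum to a matrix with eigenvalues at most $\bar\rho$. The Cauchy–Schwarz inequality now gives the first bound.

For $\Gamma=\Delta$, (3) shows that each term of (7) equals $\|\chi_k(\boldsymbol c_{ka}^T\Delta)\|^2$. Keep only the last event of each window that contains events, and let $\boldsymbol V^g$ be the value of $\boldsymbol V$ at that event. Then

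$$\langle\Delta,\mathcal A\Delta\rangle\ge\sum_g\sum_{j,l}V^g_{jl}\langle\Delta^g_j,\Delta^g_l\rangle. \tag{8}$$

This proves nonnegativity and the lower bound $\rho\|\Delta\|^2$.

For (6), take $J=\{0,\dots,p\}$ and use Maurey's sampling argument, as in Oliveira (2016). Fix $g$ with $\Delta^g\ne0$, and put $\boldsymbol P=\boldsymbol V^g-\rho\boldsymbol I$ and $u_j=\Delta_j^g/\|\Delta_j^g\|$. Draw $j_1,\dots,j_s$ independently with probabilities $\|\Delta_j^g\|/\|\Delta^g\|_1$. Principal submatrices of $\boldsymbol P$ of order at most $s$ are positive semidefinite, and $P_{jj}\le1$. Hence

$$0\le E\sum_{a,a'=1}^sP_{j_aj_{a'}}\langle u_{j_a},u_{j_{a'}}\rangle\le\frac{s(s-1)}{\|\Delta^g\|_1^2}\sum_{j,l}P_{jl}\langle\Delta_j^g,\Delta_l^g\rangle+s .$$

So the $g$th term of (8) is at least $\rho\|\Delta^g\|^2-\|\Delta^g\|_1^2/(s-1)$. Minkowski's inequality gives $\sum_g\|\Delta^g\|_1^2\le\|\Delta\|_1^2$, and (6) follows. □

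**Lemma 4** *Under Assumption 1 and for $n\ge n_0$, there is an event of probability at least $1-C/n$ on which $D\le2\bar\lambda n$ and no cell of level $L$ contains two events. On this event, if $\boldsymbol V_{M_0M_0}(t)\succeq\rho\boldsymbol I$ for all $t$, then*

$$\max_{j\notin M_0}\|U_j(\tilde\Theta)\|\le C\varepsilon_n,\qquad\max_{j\in M_0}|\tilde\theta_j-B_j|_G\le C\varepsilon_n .$$

*Proof* The total intensity is at most $\bar\lambda n$, so the bound on $D$ follows from Chebyshev's inequality. The expected number of pairs of events that share a cell of level $L$ is at most $(\bar\lambda n)^22^{-L}\le\bar\lambda^2/n$.

At times when $\boldsymbol V_{M_0M_0}(t)\succeq\rho\boldsymbol I$, define

$$h_{ij}=\begin{cases}n^{-1}W_i\big(Z_{ij}-\boldsymbol V_{jM_0}\boldsymbol V_{M_0M_0}^{-1}\boldsymbol Z_{iM_0}\big),&j\notin M_0,\\[2pt] n^{-1}W_i\big(\boldsymbol V_{M_0M_0}^{-1}\boldsymbol Z_{iM_0}\big)_j,&j\in M_0.\end{cases}$$

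At other times put $h_{ij}=0$. These processes are predictable. Let $\xi_j=\sum_i\int h_{ij}\,d\mathcal M_i$.

At times of the first kind, the normal equations show that $\sum_ih_{ij}\lambda_i$ equals $0$ for $j\notin M_0$ and $\beta_j$ for $j\in M_0$. If the eigenvalue bound holds for all $t$, it follows that

$$\xi_j=R_j(\tilde\Theta)\quad(j\notin M_0),\qquad\xi_j=\tilde\theta_j-B_j\quad(j\in M_0).$$

For $j\notin M_0$ we have $\boldsymbol V_{jM_0}\boldsymbol V_{M_0M_0}^{-1}\boldsymbol V_{M_0j}\le V_{jj}\le1$. Hence $n|h_{ij}|\le1+\sqrt{q/\rho}$ and $n\sum_ih_{ij}^2\le1$. For $j\in M_0$ we have $n|h_{ij}|\le\sqrt q/\rho$ and $n\sum_ih_{ij}^2\le1/\rho$. Thus Lemma 1 applies to every $\xi_j$ with

$$b=\frac{2\sqrt q}{\rho n},\qquad v=\frac{\bar\lambda}{\rho n}.$$

Take $y=4\log p$ and a union bound over $j$ and $\ell$. With probability at least $1-1/n$, for all $j$,

$$\|\xi_j\|_+^2\le1200\,G\sum_{\ell=0}^L(\ell+1)^2a_\ell\Big(v+\frac{vy}{G2^\ell}+b^2y^2\Big)\le C\big\{G(L+1)^4(v+b^2y^2)+vy\big\}.$$

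Here we used $\sum_\ell(\ell+1)^2a_\ell\le(L+1)^4$ and $\sum_\ell(\ell+1)^42^{-\ell}<\infty$. By Assumption 1(ii), the right side is at most $C\varepsilon_n^2$.

For $j\notin M_0$, (2) and Lemma 2 give

$$\|U_j(\tilde\Theta)\|=\sup_{\|f\|\le1}(\boldsymbol Kf)^TR_j(\tilde\Theta)\le3\|\xi_j\|_+ .$$

For $j\in M_0$, the increment of $\xi_j$ over a subinterval of a cell of level $L$ is at most $b+bn\bar\lambda2^{-L}\le2b$ in absolute value. By (5), $|\xi_j|_G\le\sqrt3\|\xi_j\|+2Gb$. Finally, $Gb\le C\varepsilon_n$ because $qG\le n$. □

*Proof of Theorems 1 and 2* Work on the event of Lemma 4, and suppose that Assumption 2 or Assumption 3 holds. Take $C_1\ge1$ so large that

$$\gamma\|U_j(\tilde\Theta)\|\le\kappa\vartheta_*/2\quad(j\notin M_0),\qquad|\tilde\theta_j-B_j|_G\le\vartheta_*\quad(j\in M_0). \tag{9}$$

This is possible because $\kappa/\gamma=\rho/16$. Recall that $U_j(\tilde\Theta)=0$ for $j\in M_0$, and note that $\kappa\le1/16$. If $j\in M_0\setminus\{0\}$ is not weak, Lemma 2 gives

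$$\|\tilde\theta_j\|\ge4\vartheta_*/\sqrt3\ge2\vartheta_*. \tag{10}$$

Put $\Delta^{(r)}=\Theta^{(r)}-\tilde\Theta$ and

$$\Psi_r=\|\Delta^{(r)}\|^2+\kappa\vartheta_r\sum_{j\notin M_0}\|\Delta_j^{(r)}\| .$$

Let $q_r$ be the number of $j\in M_0\setminus\{0\}$ with $\|\tilde\theta_j\|<2\vartheta_r$. We prove by induction that, for every $r$,

$$\Psi_r\le q\vartheta_r^2\qquad\text{and}\qquad\Psi_{r+1}\le(1-3\kappa)\Psi_r+2\kappa q_r\vartheta_r^2. \tag{11}$$

Under Assumption 3, we also prove that $\Theta^{(r)}$ has fewer than $k_0=\lceil4q/\kappa^2\rceil$ nonzero rows outside $M_0$. In that case $\kappa^{-1}=O(\log^4n)$, and we choose $C_0$ so that $s\ge q+2k_0$.

Each column of $\tilde\Theta$ has Euclidean norm at most $\sqrt q/(\rho n)$, and $H_{kk}\le G(L+1)^2$. So for $n\ge n_0$,

$$\Psi_0^{1/2}=\|\tilde\Theta\|\le2\bar\lambda\sqrt{qG}\,(L+1)/\rho\le n\sqrt q\le\vartheta_0\sqrt q .$$

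This starts the induction. Now assume $\Psi_r\le q\vartheta_r^2$, together with the sparsity claim under Assumption 3. Write $\Delta=\Delta^{(r)}$, $\Delta'=\Delta^{(r+1)}$, $\vartheta=\vartheta_r$ and $e=\Delta-\gamma\mathcal A\Delta$. Then

$$x_j=\tilde\theta_j+e_j+\gamma U_j(\tilde\Theta).$$

*Effect of thresholding.* First let $j\notin M_0$. If $\|x_j\|\le\vartheta$, then (9) gives $\|\Delta_j'\|\le(\|e_j\|-\kappa\vartheta/2)_+$. Hence

$$\|\Delta_j'\|^2+\kappa\vartheta\|\Delta_j'\|\le\|e_j\|^2 .$$

If $\|x_j\|>\vartheta$, then $\|e_j\|\ge\vartheta/2$ and $\|\Delta_j'\|\le(1+\kappa)\|e_j\|$. Hence

$$\|\Delta_j'\|^2+\kappa\vartheta\|\Delta_j'\|\le(1+\kappa)(1+3\kappa)\|e_j\|^2\le(1+5\kappa)\|e_j\|^2 .$$

In both cases, $\Delta'_j\ne0$ implies $\|e_j\|>\kappa\vartheta/2$.

Next let $j\in M_0$. If the row is not shrunk, then $\Delta'_j=e_j$. Otherwise $j\ne0$ and $\|\Delta_j'\|\le\|e_j\|+\kappa\vartheta$. If a shrunk row has $\|\tilde\theta_j\|\ge2\vartheta$, then $\|e_j\|\ge\vartheta$, and so $\|\Delta_j'\|\le(1+\kappa)\|e_j\|$. For the remaining rows, of which there are at most $q_r$,

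$$\|\Delta_j'\|^2\le(1+\kappa)\|e_j\|^2+2\kappa\vartheta^2 .$$

Sum these bounds and use $\vartheta_{r+1}\le\vartheta$. For any set $J$ that contains $M_0$ and the support of $\Delta'$,

$$\Psi_{r+1}\le(1+5\kappa)\sum_{j\in J}\|e_j\|^2+2\kappa q_r\vartheta^2. \tag{12}$$

We now show that one such set satisfies

$$\sum_{j\in J}\|e_j\|^2\le(1-8\kappa)\Psi_r. \tag{13}$$

*Contraction under Assumption 2.* Take $J=\{0,\dots,p\}$. The eigenvalues of $\boldsymbol V$ are at most its trace, which is at most $p+1$. Since $\gamma^2\Lambda^2=8\kappa$, Lemma 3 gives

$$\|e\|^2\le(1+8\kappa)\|\Delta\|^2-2\gamma\langle\Delta,\mathcal A\Delta\rangle .$$

If $\sum_{j\notin M_0}\|\Delta_j\|\le32\sqrt q\|\Delta\|$, then $\|\Delta\|_1\le33\sqrt q\|\Delta\|$. By (6) and the choice of $s$, we have $\langle\Delta,\mathcal A\Delta\rangle\ge\rho\|\Delta\|^2/2$. As $\gamma\rho=16\kappa$, this gives (13).

Otherwise, $\|\Delta\|\le\vartheta\sqrt q$ implies $\vartheta\sum_{j\notin M_0}\|\Delta_j\|\ge32\|\Delta\|^2$. Hence $\Psi_r\ge(1+32\kappa)\|\Delta\|^2$. Using $\langle\Delta,\mathcal A\Delta\rangle\ge0$ and $\kappa\le1/16$,

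$$\|e\|^2\le\frac{1+8\kappa}{1+32\kappa}\,\Psi_r\le(1-8\kappa)\Psi_r .$$

*Contraction under Assumption 3.* Let $J$ be any set of size at most $s$ that contains $M_0$ and the support of $\Delta$. By Lemma 3,

$$\sum_{j\in J}\|e_j\|^2\le(1-2\gamma\rho+\gamma^2\Lambda^2)\|\Delta\|^2\le(1-8\kappa)\Psi_r\le q\vartheta^2 .$$

Suppose that $\Delta'$ had at least $k_0$ nonzero rows outside $M_0$. We could include $k_0$ of them in $J$, and the left side would exceed $k_0\kappa^2\vartheta^2/4\ge q\vartheta^2$. This is a contradiction, so the sparsity claim holds at step $r+1$. We may therefore include the whole support of $\Delta'$ in $J$, which proves (13).

*Conclusion.* Inequalities (12) and (13) give the recursion in (11). Since $q_r\le q$ and $\vartheta_{r+1}\ge(1-\kappa/2)\vartheta_r$, they also give

$$\Psi_{r+1}\le(1-\kappa)q\vartheta_r^2\le q\vartheta_{r+1}^2 .$$

This completes the induction.

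For $r\ge r_0$ we have $\vartheta_r=\vartheta_*$, and $q_r\le q_w$ by (10). Iterating (11) proves (iii). In particular,

$$\|\Delta^{(2r_0)}\|^2\le\vartheta_*^2\,(1/4+2q_w/3).$$

Every index in $\hat M\triangle M_0$ that is not weak has $\|\Delta_j^{(2r_0)}\|\ge\vartheta_*$, by (10) and the definition of $\hat M$. The number of such indices is an integer not exceeding $1/4+2q_w/3$, so it is at most $q_w$. This proves (i). By Lemma 2, (9) and (11),

$$\sum_{j=0}^p|\hat B_j-B_j|_G^2\le6\|\Delta^{(2r_0)}\|^2+2q\vartheta_*^2\le8q\vartheta_*^2,$$

which is (ii).

Finally, $r_0=O(\bar\rho^2\log^5n)$. Forming $\boldsymbol H^{-1}\boldsymbol K^T$ takes $O(D^3)$ operations once. In each round, the residuals are obtained by matrix–vector products with the $n\times(p+1)$ design at each event time, at total cost $O(nDp)$. The scores and norms cost $O(D^2p)$. Since $D\le2\bar\lambda n$ and $n\le p$, the operation counts follow. □

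*Proof of Theorem 3* Let $\mathrm{pr}_0$ be the law with hazard $1$. Since $(1+u)\log(1+u)-u\le u^2$ for $u>-1$, the Kullback–Leibler divergence of $\mathrm{pr}_j$ from $\mathrm{pr}_0$ is

$$nE_j\int_0^1Y(t)\big[\{1+\phi(t)Z_j\}\log\{1+\phi(t)Z_j\}-\phi(t)Z_j\big]\,dt\le nw^2 .$$

Choose $j$ uniformly from $\{1,\dots,p\}$. Let $\pi$ be the probability that $j\in\hat M$ when the data follow $\mathrm{pr}_j$, and let $\pi_0$ be the same probability when they follow $\mathrm{pr}_0$. Then $\pi_0\le k/p$. By the data processing inequality,

$$nw^2\ge\pi\log\frac\pi{\pi_0}+(1-\pi)\log\frac{1-\pi}{1-\pi_0}\ge\pi\log\frac pk-\log2 .$$

The minimum over $j$ is at most the average $\pi$, which proves the claim. □
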